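# A penalty-function-free line search SQP method with unbounded Hessian approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Shen and Pu proved that a line search SQP method without a penalty function or a filter has a KKT accumulation point when the multipliers are bounded and the matrices $B_k$ are bounded and uniformly positive definite. We modify their acceptance rule and remove these bounds. We assume bounded iterates, locally Lipschitz gradients, consistent subproblems, and a multiplier estimate that follows from their hypothesis or from Slater's condition for the linearized constraints. Let the spectrum of $B_k$ lie in $[\delta_k,M_k]$, where $0<\delta_k\le1\le M_k$ and $M_k$ is nondecreasing. If $\sum\delta_k/M_k=\infty$ and $M_k=O((1+\sum_{i<k}\delta_i)^\nu)$ for some $\nu<2$, the method has a KKT accumulation point, and we give a rate. This covers a damped BFGS update. The series condition cannot be dropped, and the exponent is sharp: for $\nu=2$ there are a convex program and admissible matrices for which no step sizes in $[0,1]$ produce a KKT accumulation point. For bounded, uniformly positive definite matrices, every accumulation point is a KKT point, and the usual local conditions give superlinear convergence without second-order corrections.

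*MSC:* 90C30, 90C55, 65K10

*Keywords:* SQP, line search, unbounded Hessian approximations, global convergence, local convergence

## 1. Introduction

We study the problem

$$
(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I,
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives. We write $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_m]$ and $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$.

Sequential quadratic programming (SQP) can be globalized without a penalty function by a filter [9,18,21], by a non-monotone rule [20], or by a decreasing bound on the constraint violation [10,12,15]. Xue, Shen and Pu [22] gave a non-monotone line search method for (P). Their Theorem 2 yields one KKT accumulation point. It assumes bounded iterates, consistent subproblems, bounded multipliers, and $\delta I\preceq B_k\preceq MI$ for the matrices of the subproblems.

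Other work has obtained stronger conclusions. Suitable filter methods have only stationary accumulation points [18]. Complexity bounds are known for penalty-free methods [1,11] and for line search SQP with a merit function [2]. However, all analyses of penalty-free methods that we know either use no matrices or bound them uniformly. Quasi-Newton updates are not known to satisfy such a bound in general.

More is known without nonlinear constraints. Let $M_k$ be a nondecreasing bound on $\|B_k\|$. By the work of Powell [17] and Toint [19], trust region methods need only $\sum1/M_k=\infty$. Yuan [23] allowed linear growth for composite objectives, which include a fixed exact penalty function. Diouane, Habiboullah and Orban [7] found sharp complexity bounds for unconstrained trust region methods with growing matrices. For unconstrained line searches, Zoutendijk's argument [16, Section 3.2] leads to the condition $\sum\delta_k/M_k=\infty$, where $\delta_k$ bounds the eigenvalues from below. Particular BFGS schemes for constrained problems have been analyzed with merit functions [5,14].

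We ask how much of this freedom is available to a line search along the ordinary SQP direction. Under the standing assumptions A1–A3 of Section 3, which are weaker than their counterparts in [22], a penalty-function-free method has a KKT accumulation point whenever

$$
\sum_{k}\frac{\delta_k}{M_k}=\infty
\qquad\text{and}\qquad
M_k=O(D_k^\nu)\ \text{ for some }\nu<2,
\quad\text{where } D_k=1+\sum_{i<k}\delta_i. \tag{1}
$$

This is Theorem 1. It has three consequences, the first two of which also use the examples of Section 5.

- If $\delta_k\asymp k^{-a}$ and $M_k\asymp k^p$ with $a,p\ge0$, convergence can be guaranteed exactly when $a+p\le1$.
- If $B_k\succeq\delta I$, the Powell–Toint condition together with $M_k=O(k^\nu)$ suffices exactly when $\nu<2$. For $\nu=2$, every choice of step sizes in $[0,1]$ can fail (Theorem 3). Thus the Powell–Toint condition alone does not carry over to line search SQP, whatever merit function or filter is used.
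- With a damped BFGS update, no assumption on the generated matrices is needed (Corollary 2).

The method is a modification of Algorithm B of [22], and the positive results concern the modified method. It is stated in Section 2. Sections 3 and 4 treat global and local convergence, and Section 5 proves sharpness. The paper is theoretical and reports no numerical tests. Unmarked norms are Euclidean.

## 2. Algorithm

At the iterate $x_k$, let $B_k$ be symmetric positive definite, and put $g_k=g(x_k)$ and $A_k=A(x_k)$. The direction $d_k$ solves

$$
\mathrm{QP}(x_k)\qquad
\begin{cases}
\min & g_k^Td+\frac12d^TB_kd\\
\text{s.t.} & c_i(x_k)+\nabla c_i(x_k)^Td=0,\quad i\in\mathcal E,\\
& c_i(x_k)+\nabla c_i(x_k)^Td\le0,\quad i\in\mathcal I.
\end{cases}
$$

Its multiplier $\lambda_k$ satisfies

$$
g_k+B_kd_k+A_k\lambda_k=0,\qquad
\lambda_k^T\big(c(x_k)+A_k^Td_k\big)=0,\qquad
\lambda_{k,i}\ge0\quad(i\in\mathcal I). \tag{2}
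$$

If $d_k=0$, then $x_k$ is a KKT point of (P). The constraint violation is

$$
h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\}.
$$

We write $f_k=f(x_k)$, $h_k=h(x_k)$, and

$$
\Delta l_k=-g_k^Td_k,\qquad q_k=d_k^TB_kd_k,\qquad
v_k=-\lambda_k^Tc(x_k),\qquad N_k=\|g_k+A_k\lambda_k\|.
$$

By (2),

$$
\Delta l_k=q_k+v_k,\qquad N_k=\|B_kd_k\|. \tag{3}
$$

The KKT error is measured by $E_k=\max\{N_k^2,\ h_k,\ |v_k|\}$.

The algorithm keeps a tolerance $R_k\ge h_k$. Iteration $k$ is called an *$f$-iteration* if

$$
\Delta l_k\ge\max\{\xi q_k,\ R_k\}, \tag{4}
$$

and an *$h$-iteration* otherwise. A step size $\alpha$ is acceptable if

$$
h(x_k+\alpha d_k)\le(1-\eta\alpha)R_k \tag{5}
$$

and

$$
f_k-f(x_k+\alpha d_k)\ge
\begin{cases}
\sigma\alpha\Delta l_k&\text{in an $f$-iteration},\\
\alpha(\Delta l_k-R_k)&\text{in an $h$-iteration}.
\end{cases} \tag{6}
$$

Thus $h$ may increase in any iteration, and $f$ may increase in an $h$-iteration.

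**Algorithm A.** Choose $x_0$, $B_0\succ0$, $\sigma,\eta,\xi\in(0,\frac12)$, $t\in(0,1)$ and $b_0>0$. Put $b_k=b_0/(k+1)^2$, $R_0=\max\{h_0,b_0\}$ and $k=0$.

**Step 1.** Solve $\mathrm{QP}(x_k)$. Stop if $d_k=0$.

**Step 2.** Let $\alpha_k$ be the first of $1,t,t^2,\dots$ that satisfies (5) and (6). Set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** In an $f$-iteration set $R_{k+1}=R_k$. In an $h$-iteration set $R_{k+1}=\max\{(1-\eta\alpha_k)R_k,\ b_{k+1}\}$.

**Step 4.** Choose $B_{k+1}\succ0$, increase $k$ by one, and return to Step 1.

By induction,

$$
\max\{h_k,b_k\}\le R_k,\qquad \tfrac12R_k\le R_{k+1}\le R_k. \tag{7}
$$

**Remark 1.** The subproblem, test (5), the Armijo test and the comparison with $\xi q_k$ are as in [22]. A nonincreasing tolerance is the funnel idea of [10,15], and summable slack in a line search appears in [13]. Two changes matter for the global theory. Condition (4) compares $\Delta l_k$ with the tolerance $R_k$ rather than with the actual violation. Also, (6) limits the linearization error of $f$ in $h$-iterations. The algorithm uses no eigenvalue bounds.

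## 3. Global convergence

From now on the algorithm is assumed not to stop, so that $d_k\ne0$ and $E_k>0$ for all $k$. We use the following assumptions.

**A1.** The sequence $\{x_k\}$ is bounded.

**A2.** The gradients of $f$ and of all $c_i$ are locally Lipschitz on $\mathbb R^n$.

**A3.** Every $\mathrm{QP}(x_k)$ is consistent, and there is $K\ge1$ such that
$$
\|\lambda_k\|_\infty\le K\big(1+N_k+\max\{0,v_k\}\big)\quad\text{for all }k.
$$

**A4.** There are numbers $0<\delta_k\le1\le M_k$, with $\{M_k\}$ nondecreasing, that satisfy (1) and
$$
q_k\ge\delta_k\|d_k\|^2,\qquad \|B_kd_k\|^2\le M_kq_k. \tag{8}
$$

**Remark 2.** Inequalities (8) hold if $\delta_kI\preceq B_k\preceq M_kI$, but they involve only the direction $d_k$. The sequence $\{\delta_k\}$ need not be monotone. Bounded multipliers satisfy the estimate in A3, and constant $\delta_k,M_k$ satisfy (1). Hence A1–A4 hold for every run that satisfies the hypotheses of [22, Theorem 2].

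Assumption A3 also follows from a condition that does not involve the matrices.

**Lemma 1.** *Suppose A1 and A2 hold. At every $x$ in a closed set containing the iterates, let the vectors $\nabla c_i(x)$, $i\in\mathcal E$, be linearly independent, and let some $\bar d$ satisfy the linearized constraints with all inequalities strict. Then A3 holds.*

**Proof.** Consistency is immediate. Let $\lambda_{\mathcal I}\ge0$, $A(x)\lambda=0$ and $\lambda^Tc(x)\ge0$. Then $\lambda^T(c(x)+A(x)^T\bar d)\ge0$, which forces $\lambda_{\mathcal I}=0$, and hence $\lambda=0$. So the continuous function
$$
\|A(x)\lambda\|+\max\{0,-\lambda^Tc(x)\}
$$
has a positive minimum over all $x$ in the closure of $\{x_k\}$ and all $\lambda$ with $\|\lambda\|_\infty=1$ and $\lambda_{\mathcal I}\ge0$. The estimate follows by homogeneity and $\|A_k\lambda_k\|\le N_k+\|g_k\|$. □

Let $S$ be a compact convex set that contains the unit ball about each iterate. Fix $L\ge\max\{1,R_0\}$ that bounds the Lipschitz constant of $g$ on $S$ and the sum of the Lipschitz constants of the $\nabla c_i$ on $S$. Put
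$$
\psi_k=\alpha_k(q_k+R_k),\qquad \Gamma_k=R_k+M_kR_k^2.
$$

**Lemma 2.** *Suppose A1–A4 hold. Every $\alpha\in(0,1]$ with $L\alpha\|d_k\|^2\le R_k$ is acceptable. Consequently,*
$$
\alpha_k\ge\min\Big\{1,\frac{tR_k}{L\|d_k\|^2}\Big\},
\qquad \psi_k\ge\frac tL\,\delta_kR_k. \tag{9}
$$

**Proof.** For such $\alpha$ we have $\|\alpha d_k\|^2\le R_0/L\le1$, so the trial point lies in $S$. Since $d_k$ satisfies the linearized constraints,
$$
h(x_k+\alpha d_k)\le(1-\alpha)h_k+\tfrac L2\alpha^2\|d_k\|^2\le(1-\tfrac\alpha2)R_k.
$$
This gives (5). In the same way,
$$
f_k-f(x_k+\alpha d_k)\ge\alpha(\Delta l_k-\tfrac12R_k).
$$
This gives both cases of (6), because $R_k\le\Delta l_k$ in an $f$-iteration. The first bound in (9) now follows from backtracking. If $\alpha_k=1$, then $\psi_k\ge R_k$. Otherwise $\psi_k\ge\alpha_k\delta_k\|d_k\|^2\ge t\delta_kR_k/L$. □

The same argument on the unit ball about a single iterate shows that Step 2 is finite under A2 alone.

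**Lemma 3.** *Suppose A3 and A4 hold, and put $\varepsilon_k=\min\{1,E_0,\dots,E_k\}$. There is $\kappa_1>0$, depending only on $K$, $\xi$ and $b_0$, such that for all $k$*
$$
\Delta l_k\ge\tfrac12q_k-K^2\Gamma_k, \tag{10}
$$
$$
R_k\ge\kappa_1\varepsilon_k/M_k. \tag{11}
$$

**Proof.** If $v_k<0$, then A3, (3), (7) and (8) give
$$
-v_k\le\|\lambda_k\|_\infty h_k\le KR_k\big(1+\sqrt{M_kq_k}\big)\le\tfrac12q_k+K^2\Gamma_k.
$$
The resulting bound on $-v_k$ is trivial if $v_k\ge0$. With (3), it proves (10).

Consider an $h$-iteration. Then $\Delta l_k\le\xi q_k+\Gamma_k$, so (10) yields $q_k\le C_1\Gamma_k$, where $C_1=4K^2/(1-2\xi)$. It follows that
$$
-C_1\Gamma_k\le v_k\le\Gamma_k,\qquad N_k^2\le C_1M_k\Gamma_k,\qquad h_k\le\Gamma_k.
$$
Hence $E_k\le C_1\big(M_kR_k+(M_kR_k)^2\big)$. Treating $M_kR_k\le1$ and $M_kR_k>1$ separately, we find $\min\{1,E_k\}\le2C_1M_kR_k$. By (7),
$$
R_{k+1}\ge\frac{\varepsilon_k}{4C_1M_k}\ge\frac{\varepsilon_{k+1}}{4C_1M_{k+1}}.
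$$
In an $f$-iteration the tolerance is unchanged, and $\varepsilon_k/M_k$ never increases. Induction gives (11) with $\kappa_1=\min\{b_0,1/(4C_1)\}$. □

The next lemma uses a penalty-type function in the proof only, as is done in [8] and [22, Section 4].

**Lemma 4.** *Suppose A1–A4 hold. There are $\rho>0$ and a bounded sequence $V_k\ge0$ such that*
$$
\psi_k\le V_k-V_{k+1}+\rho M_k(R_k^2-R_{k+1}^2)\quad\text{for all }k. \tag{12}
$$

**Proof.** Let $\kappa=\sigma\xi/2$. In an $f$-iteration, (4) gives $q_k+R_k\le2\Delta l_k/\xi$, so $f_k-f_{k+1}\ge\kappa\psi_k$.

In an $h$-iteration, (6) and (10) give
$$
f_k-f_{k+1}\ge\alpha_k\big(\tfrac12q_k-K^2\Gamma_k-R_k\big)\ge\kappa\psi_k-3K^2\alpha_k\Gamma_k,
$$
and Step 3 gives
$$
\eta\alpha_kR_k\le R_k-R_{k+1}+b_{k+1},\qquad
\eta\alpha_kR_k^2\le R_k^2-R_{k+1}^2+b_{k+1}^2. \tag{13}
$$
Thus (12) holds in both cases with $\rho=3K^2/(\eta\kappa)$ and
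$$
V_k=\frac{f_k-\min_Sf}{\kappa}+\rho R_k+\rho\sum_{i\ge k}\big(b_{i+1}+M_ib_{i+1}^2\big).
$$
The series converges because $D_i\le i+1$, so that $M_i=O((i+1)^2)$. □

The last term of (12) does not telescope when $M_k$ grows. The following lemma controls it and is the main step of the analysis.

**Lemma 5.** *Let $0<\delta_k\le1\le M_k$ satisfy (1), with $\{M_k\}$ nondecreasing. Let $R_k>0$ be nonincreasing, let $0\le V_k\le\bar V$ and $\rho>0$, and suppose that*
$$
\delta_kR_k\le V_k-V_{k+1}+\rho M_k(R_k^2-R_{k+1}^2)\quad\text{for all }k. \tag{14}
$$
*Then $\sum_kM_k(R_k^2-R_{k+1}^2)$ is bounded by a constant that depends only on $\bar V$, $\rho$, $R_0$ and the sequences $\{\delta_k\}$, $\{M_k\}$.*

**Proof.** By (1), $D_k\to\infty$. We may take $\nu\ge1$ and replace $M_k$ by $\tilde M_k=\max\{M_k,D_k\}$. This preserves (14) and the growth bound. It also preserves divergence of the series. That is clear if $\tilde M_k=M_k$ for all large $k$. Otherwise $\tilde M_k=D_k$ for infinitely many $k$, and along those $k$, for each fixed $j$,
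$$
\sum_{i=j}^{k-1}\frac{\delta_i}{\tilde M_i}\ge\frac{D_k-D_j}{D_k}\to1.
$$
So assume $D_k\le M_k\le\bar CD_k^\nu$ for all $k$. Fix $\beta\in(\nu/2,1)$, put $C_2=2(\bar V+9\rho\bar C)$, and choose $j_0$ with $D_{j_0}^{1-\beta}\ge C_2$.

*(1) The tolerance becomes small at some index.* Suppose $R_k>M_k^{-\beta}$ for $j_0\le k\le J$, and put $w_k=1/(M_kR_k)$. Then $w_{j_0}\le1$. For $j_0<k\le J$ we have $1/M_k<R_k^{1/\beta}$, so
$$
w_k-w_{k-1}\le\frac1{M_k}\Big(\frac1{R_k}-\frac1{R_{k-1}}\Big)
\le\int_{1/R_{k-1}}^{1/R_k}z^{-1/\beta}\,dz.
$$
Multiplying (14) by $w_k$ gives
$$
\delta_k/M_k\le w_k(V_k-V_{k+1})+2\rho(R_k-R_{k+1}).
$$
Summation by parts now yields
$$
\sum_{k=j_0}^J\frac{\delta_k}{M_k}
\le\bar V\Big(1+\int_{1/R_0}^\infty z^{-1/\beta}\,dz\Big)+2\rho R_0.
$$
The right side is finite and independent of $J$. Fix $J$ so large that this inequality is false. Then some $j\in[j_0,J]$ satisfies $R_j\le M_j^{-\beta}\le D_j^{-\beta}$.

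*(2) It remains small.* Let $j\ge j_0$ satisfy $R_j\le D_j^{-\beta}$, and let $j'$ be the first index with $D_{j'}\ge2D_j$. Then $D_{j'}\le3D_j$, and
$$
\sum_{k=j}^{j'-1}M_k(R_k^2-R_{k+1}^2)\le M_{j'}R_j^2\le9\bar CD_j^{\nu-2\beta}. \tag{15}
$$
Summing (14) over the same indices, we obtain
$$
\tfrac12D_{j'}R_{j'}\le\sum_{k=j}^{j'-1}\delta_kR_k\le\bar V+9\rho\bar C.
$$
Therefore $R_{j'}\le C_2/D_{j'}\le D_{j'}^{-\beta}$, and the argument can be repeated from $j'$.

Start from the index found in part (1). At each repetition $D_j$ at least doubles, and $\nu<2\beta$. Adding the bounds (15) gives
$$
\sum_{k\ge0}M_k(R_k^2-R_{k+1}^2)\le M_JR_0^2+\frac{9\bar C}{1-2^{\nu-2\beta}}. \qquad\square
$$

**Theorem 1.** *Suppose A1–A4 hold. If Algorithm A does not stop at a KKT point, then the following statements are true.*

(i) *$h_k\to0$, and $\{f_k\}$ converges.*

(ii) *For all $k$,*
$$
\min\{1,E_0,\dots,E_k\}\le C\Big(\sum_{i=0}^k\frac{\delta_i}{M_i}\Big)^{-1}. \tag{16}
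$$
*The constant $C$ depends only on the parameters of the algorithm, on $R_0$, $K$, $L$ and $\max_Sf-\min_Sf$, and on the sequences $\{\delta_k\}$, $\{M_k\}$.*

(iii) *Some accumulation point of $\{x_k\}$ is a KKT point. If (P) is convex, every accumulation point solves (P).*

(iv) *If $\inf\delta_k>0$ and $\sup M_k<\infty$, every accumulation point is a KKT point.*

**Proof.** By (9) and (12), inequality (14) holds once $V_k$ and $\rho$ are multiplied by $L/t$. Lemma 5 and (12) then give
$$
\frac tL\sum_k\delta_kR_k\le\sum_k\psi_k\le C', \tag{17}
$$
where $C'$ depends only on the quantities listed in (ii).

(i) The sequence $\{R_k\}$ is monotone and $\sum\delta_k=\infty$, so $h_k\le R_k\to0$. By (12), the nonnegative sequence
$$
V_k+\rho\sum_{i\ge k}M_i(R_i^2-R_{i+1}^2)
$$
is nonincreasing. It differs from $(f_k-\min_Sf)/\kappa$ by terms that tend to zero. Hence $\{f_k\}$ converges.

(ii) By (11) and (17), $\sum_i\varepsilon_i\delta_i/M_i\le LC'/(t\kappa_1)$. Since $\{\varepsilon_i\}$ is nonincreasing, (16) follows.

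(iii) All $E_k$ are positive, so (16) and (1) give a subsequence on which $E_k\to0$. By A3, the multipliers are bounded on it. Let $(\bar x,\bar\lambda)$ be a limit point of the corresponding pairs. Then $\bar x$ is feasible, $\nabla_x\mathcal L(\bar x,\bar\lambda)=0$, $\bar\lambda_{\mathcal I}\ge0$ and $\bar\lambda^Tc(\bar x)=0$. So $\bar x$ is a KKT point. By (i), every accumulation point is feasible and has objective value $f(\bar x)$, which settles the convex case.

(iv) Let $M=\sup M_k$. By (8), $N_k\le M\|d_k\|$, and by (3), $|v_k|\le\|g_k\|\|d_k\|+M\|d_k\|^2$. So $E_k\to0$ on every subsequence on which $d_k\to0$.

Suppose an accumulation point $\hat x$ is not a KKT point. By the argument in (iii), there are a ball $U$ about $\hat x$ and $\gamma>0$ such that $\|d_k\|\ge\gamma$ for all large $k$ with $x_k\in U$. By (8) and (17), $\sum\alpha_k\|d_k\|^2<\infty$. Hence the steps taken from points of $U$ have finite total length. Since $\hat x$ is an accumulation point, the iterates eventually remain in $U$ and converge to $\hat x$. This contradicts (iii). □

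**Corollary 1.** *Suppose A1–A3 hold and*
$$
\delta(k+1)^{-a}I\preceq B_k\preceq M(k+1)^pI,
$$
*where $0<\delta\le1\le M$, $a,p\ge0$ and $a+p\le1$. Then Theorem 1 applies. For $\epsilon\in(0,1)$, an iterate with $N_k\le\epsilon$ and $\max\{h_k,|v_k|\}\le\epsilon^2$ is reached within $O(\epsilon^{-2/(1-a-p)})$ iterations if $a+p<1$, and within $\exp(O(\epsilon^{-2}))$ iterations if $a+p=1$.*

**Proof.** We have $D_k\ge\delta(k+1)^{1-a}\ge\delta(k+1)^p$, so (1) holds with $\nu=1$. The sum in (16) has order $k^{1-a-p}$ or $\log k$, respectively. □

For $a=0$, these are the orders found in [7] for unconstrained trust region methods.

We next consider the BFGS update
$$
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},
\qquad s_k=x_{k+1}-x_k, \tag{18}
$$
with damping of the kind used in [6]. Fix $0<\gamma_1\le1\le\gamma_2$, and let $\tilde y_k=\nabla_x\mathcal L(x_{k+1},\lambda_k)-\nabla_x\mathcal L(x_k,\lambda_k)$. Take $y_k=\theta\tilde y_k+(1-\theta)s_k$, where $\theta$ is the largest number in $[0,1]$ for which
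$$
s_k^Ty_k\ge\gamma_1\|s_k\|^2,\qquad \|y_k\|^2\le\gamma_2s_k^Ty_k. \tag{19}
$$
The value $\theta=0$ is always admissible. Powell's damping, used in the experiments of [22], need not satisfy (19) and is not covered.

**Corollary 2.** *Suppose A1–A3 hold and the matrices are generated by (18) and (19). Then A4 holds. In particular, Algorithm A stops at a KKT point or has a KKT accumulation point.*

**Proof.** By (18) and (19), $B_k\succ0$ and $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+\gamma_2$. So (8) holds with $M_k=1+\operatorname{tr}B_0+k\gamma_2$ and $\delta_k=\min\{1,q_k/\|d_k\|^2\}$.

Byrd and Nocedal [4, Theorem 2.1] proved the following for any BFGS sequence with $B_0\succ0$ and nonzero steps satisfying (19). There is $\beta_0>0$ such that, for every $k\ge2$, at least half of the indices $i<k$ satisfy $s_i^TB_is_i\ge\beta_0\|s_i\|^2$.

Since $s_i=\alpha_id_i$, this gives $D_k\ge\min\{1,\beta_0\}k/2$. Hence $M_k=O(D_k)$. Finally, $\sum\delta_k/D_k\ge\sum\log(D_{k+1}/D_k)=\infty$, so (1) holds. □

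## 4. Local convergence

We now check that the new acceptance rule retains fast local convergence. We add the following assumptions.

**A5.** $\delta I\preceq B_k\preceq MI$ for all $k$, where $0<\delta\le1\le M$.

**A6.** The point $x^*$ is an accumulation point of $\{x_k\}$ and a KKT point with multiplier $\lambda^*$. The functions $f$ and $c$ are $C^2$ near $x^*$. The gradients indexed by $J=\mathcal E\cup\{i\in\mathcal I:c_i(x^*)=0\}$ are linearly independent at $x^*$, and strict complementarity holds. The matrix $W=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ is positive definite on the null space of $A_J(x^*)^T$.

**A7.** Along every subsequence converging to $x^*$, we have $\|P_k(B_k-W)d_k\|=o(\|d_k\|)$, where $P_k$ is the orthogonal projector onto the null space of $A_J(x_k)^T$.

Theorem 3 of [22] also assumes that $\{x_k\}$ and $\{B_k\}$ converge and that a power of $\|d_k\|$ is dominated by the forcing sequence, and it uses second-order corrections. None of these is needed here.

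Put $e_k=\|x_k-x^*\|$. The next lemma is the classical estimate of Boggs, Tolle and Wang [3]. We include its proof for completeness.

**Lemma 6.** *Suppose A5–A7 hold. Then $\|x_k+d_k-x^*\|=o(e_k)$ along every subsequence converging to $x^*$.*

**Proof.** For $x_k$ near $x^*$, the matrix of the system
$$
B_kd+A_J(x_k)\lambda_J=-g_k,\qquad A_J(x_k)^Td=-c_J(x_k)
$$
has a uniformly bounded inverse. The solution therefore satisfies $d=O(e_k)$ and $\lambda_J-\lambda_J^*=O(e_k)$. By strict complementarity it solves $\mathrm{QP}(x_k)$, so $d=d_k$.

Let $r_k=x_k+d_k-x^*$. Taylor expansion gives $A_J(x_k)^Tr_k=o(e_k)$ and
$$
P_kB_kd_k=-P_k\nabla_x\mathcal L(x_k,\lambda^*)=-P_kW(x_k-x^*)+o(e_k).
$$
By A7, $P_kWr_k=o(e_k)$. The maps $r\mapsto(A_J(x_k)^Tr,\ P_kWr)$ converge to a map that is injective by A6. Hence $r_k=o(e_k)$. □

**Theorem 2.** *Suppose A1–A3 and A5–A7 hold. Then $\alpha_k=1$ for all large $k$, and the whole sequence $\{x_k\}$ converges to $x^*$ Q-superlinearly.*

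**Proof.** By Lemma 6, there is a ball $U$ about $x^*$ such that $\|x_k+d_k-x^*\|\le e_k/2$ for all large $k$ with $x_k\in U$. For these $k$,
$$
e_{k+1}\le(1-\alpha_k/2)e_k,\qquad e_k/2\le\|d_k\|\le2e_k. \tag{20}
$$
Since $x^*$ is an accumulation point, the iterates eventually stay in $U$, and from then on $e_k$ decreases to zero.

For large $k$ we have $E_k\ge N_k^2\ge\delta^2e_k^2/4$. The finitely many earlier errors are positive, so $\varepsilon_k\ge\delta^2e_k^2/4$ for all large $k$. By (11) and (20), $R_k/\|d_k\|^2$ is bounded away from zero. By (9), so is $\alpha_k$.

Now (20) shows that $e_k$ decreases geometrically. Hence eventually $L\|d_k\|^2\le b_k\le R_k$, and Lemma 2 gives $\alpha_k=1$. Lemma 6 then yields $e_{k+1}=o(e_k)$. □

## 5. Sharpness results

In this section $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ solves $\mathrm{QP}(x_k)$ and the step sizes $\alpha_k\in[0,1]$ are arbitrary. The results therefore apply to every acceptance rule for such steps. They do not apply to methods that alter the direction or add correction or restoration steps.

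The series condition in (1) is needed even without constraints. The example is the classical equality case of the Kantorovich inequality.

**Proposition 1.** *Let $0<\delta_k<M_k$ and $\sum\delta_k/M_k<\infty$. For $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$ and $x_0\ne0$, one can choose $B_k$ with eigenvalues $\delta_k$ and $M_k$, depending only on $k$ and $x_k$, so that $\inf_k\|x_k\|>0$ for all step sizes.*

**Proof.** Choose the eigenbasis so that $x_k$ is proportional to $(\sqrt{\delta_k},\sqrt{M_k})$. The squared cosine of the angle between $x_k$ and $d_k=-B_k^{-1}x_k$ is $4\delta_kM_k/(\delta_k+M_k)^2$. Hence
$$
\|x_{k+1}\|\ge\frac{M_k-\delta_k}{M_k+\delta_k}\,\|x_k\|,
$$
and the product of these factors is positive. □

For Algorithm A the iterates in this example are bounded, since $\Delta l_k\ge0$ and (6) and (13) bound the total increase of $f$. So the range $a+p\le1$ in Corollary 1 is exact.

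The second condition in (1) is caused by the constraints, and it cannot be extended to $\nu=2$.

**Theorem 3.** *Let $x=(u,y)\in\mathbb R\times\mathbb R^2$, and consider*
$$
\min\ \tfrac12(u-3)^2\quad\text{s.t.}\quad c(x)=\tfrac12(\|y\|^2-1)\le0,
$$
*or the same problem with $c(x)=0$. Start with $u_0=0$ and $c(x_0)=1$. There are $\delta>0$, a nondecreasing sequence $M_k=O(k^2)$ with $\sum1/M_k=\infty$, and matrices $\delta I\preceq B_k\preceq M_kI$ depending only on $k$ and $x_k$, with the following property. For all step sizes $\alpha_k\in[0,1]$ and all $k$,*
$$
-385\le u_k\le2,\qquad 0<c(x_k)\le1.
$$
*In particular, A1–A3 hold and no accumulation point is a KKT point.*

**Proof.** We first prescribe the directions, then bound the iterates, and finally construct the matrices.

*(1) The directions.* Divide the indices $k\ge0$ into consecutive blocks of lengths $n_1=4$ and $n_{i+1}=10^{11}n_i^2$. On block $i$ use the scale $\mu=\mu_i=148n_i$. Then $\mu_i\ge592$ and $\mu_{i+1}\ge e^{20}\mu_i^2$. For $z>0$ define
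$$
\ell(z)=\max\{z-1,(4/\mu)^{1/3}\},\qquad
\varphi(z)=\begin{cases}4\ell(z)^{-3},&z<2,\\ \min\{z^2,\mu\},&z\ge2,\end{cases}
\qquad
\Phi(z)=\int_z^2\frac{\varphi(\tau)}{\tau}\,d\tau.
$$
The function $\ell$ is 1-Lipschitz and $\Phi$ is decreasing. Also $4\le\varphi\le\mu$, with $\varphi=\mu$ on $(0,1]$ and on $[\sqrt\mu,\infty)$.

At a point with $h=c(x)\in(0,1]$, put $z=\mu h$ and $Q=\varphi(z)/\mu$. Since $z\le\mu$, we have $\varphi(z)\ge z$, so $h\le Q\le1$. Let $d=(d_u,d_y)$, where
$$
d_u=\begin{cases}Q,&z<2,\\ -384Q,&z\ge2,\ u>-1,\\ 0,&z\ge2,\ u\le-1,\end{cases}
\qquad y^Td_y=-h,\qquad \|d_y\|^2=2Q.
$$
Such a vector $d_y$ exists because $\|y\|\ge1$ and $h^2\le2Q$. For $\alpha\in[0,1]$,
$$
c(x+\alpha d)=(1-\alpha)h+\alpha^2Q\in(0,1].
$$
So the construction can be continued indefinitely, and $u\ge-385$ throughout.

*(2) A one-step estimate.* Write $\varphi=\varphi(z)$ and $\ell=\ell(z)$. Mark values after the step by $+$, keeping the same $\mu$, so that $z^+=(1-\alpha)z+\alpha^2\varphi$. We claim that $\Pi=u+48\Phi(z)/\mu$ satisfies
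$$
\Pi^+\le\max\{\Pi,0\}+148/\mu. \tag{21}
$$

*Case 1: $z\ge2$.* Here $z^+\ge z(1-\alpha+\alpha^2)\ge\max\{3/2,ze^{-\alpha}\}$. On $[3/2,z]$ we have $\varphi(\tau)\le\max\{32,\varphi\}\le8\varphi$. Therefore
$$
\Phi(z^+)-\Phi(z)\le8\alpha\varphi,\qquad \Phi(z^+)\le32\log(4/3)<10.
$$
If $u>-1$, the first bound gives $\Pi^+\le\Pi$. If $u\le-1$, the second gives $\Pi^+\le-1+480/\mu<0$.

In the remaining cases $z<2$, so $\ell\le1$. Put $\omega=\alpha\varphi$. Then $u^+-u=\omega/\mu$, and it suffices to prove
$$
\omega+48\big(\Phi(z^+)-\Phi(z)\big)\le148. \tag{22}
$$

*Case 2: $z<2$ and $\omega\le4$.* We may assume $z^+<z$. Maximizing over $\alpha$ gives
$$
z-z^+\le\frac{z^2}{4\varphi}\le\min\Big\{\frac\ell4,\frac z{2\varphi}\Big\}.
$$
Hence $\varphi(\tau)\le(4/3)^3\varphi\le3\varphi$ on $[z^+,z]$, and $\log(z/z^+)\le1/\varphi$. Thus $\Phi(z^+)-\Phi(z)\le3$, which gives (22).

*Case 3: $z<2$ and $\omega>4$.* Now $z^+-z=\alpha(\omega-z)\ge\omega^2/(2\varphi)$.

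Suppose first that $\omega\le8\ell^{-2}$. On $[z,z+\ell]$ we have $\tau\le3$ and $\varphi(\tau)\ge4\ell(\tau)^{-3}\ge\varphi/8$. Therefore
$$
\Phi(z)-\Phi(z^+)\ge\frac{\varphi}{24}\min\Big\{\frac{\omega^2}{2\varphi},\ell\Big\}
=\frac1{24}\min\Big\{\frac{\omega^2}2,\frac4{\ell^2}\Big\}\ge\frac\omega{48}.
$$
If instead $\omega>8\ell^{-2}$, then $8<\omega\le\mu$ and $z^+\ge\omega^2\ell^3/8\ge\sqrt\omega$. Therefore
$$
\Phi(z)-\Phi(z^+)\ge\int_2^{\sqrt\omega}\tau\,d\tau\ge\frac\omega4.
$$
In both situations (22) holds. This proves (21).

*(3) Induction over the blocks.* We show that each block starts with $\Pi\le0$ and $u\le2$. This holds for the first block, where $u=0$ and $z=\mu_1$.

Suppose it holds for block $i$. Since $148/\mu_i=1/n_i$, inequality (21) gives $\Pi\le1$ throughout the block and after its last step. The variable $u$ increases only when $z<2$. In that case $u\le\Pi\le1$, and the increase is at most $Q\le1$. So $u\le2$ is preserved.

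After the last step of the block, $48\Phi(z)/\mu_i=\Pi-u\le386$. Since $\Phi(z)\ge\mu_i\log(1/z)$ for $z\le1$, this implies $z\ge e^{-9}$, that is, $h\ge e^{-9}/\mu_i$. With the next scale,
$$
z=\mu_{i+1}h\ge e\sqrt{\mu_{i+1}}.
$$
Hence the new function $\Phi$ satisfies $\Phi(z)\le-\mu_{i+1}$, and block $i+1$ starts with $\Pi\le2-48<0$.

*(4) The matrices.* Put $\hat\lambda=(Q-d_u)/h\ge0$ and $r=(1,-\hat\lambda y)$. Then $r^Td=Q$. If $z<2$, then $\hat\lambda=0$. Otherwise $Q\le\mu h^2$, so $\hat\lambda^2\le385^2\mu Q$. Since $\|y\|^2\le3$ and $1/\mu\le Q\le1$, the constant $C_0=10^6$ satisfies
$$
\|d\|^2\le C_0Q,\qquad \|r\|^2\le C_0\mu Q.
$$
Let $\delta=1/(2C_0)$ and $w=r-\delta d$. Then $w^Td\ge Q/2$ and $\|w\|\le\|r\|$. Define
$$
B=(3-u)\Big(\delta I+\frac{ww^T}{w^Td}\Big).
$$
Since $1\le3-u\le388$, we have $\delta I\preceq B\preceq1164\,C_0\mu I$. Moreover,
$$
Bd=(3-u)r=-g(x)-(3-u)\hat\lambda\nabla c(x),\qquad c(x)+\nabla c(x)^Td=0.
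$$
The multiplier $(3-u)\hat\lambda$ is nonnegative, so $d$ solves the subproblem for both forms of the constraint.

Set $M_k=1164\,C_0\mu_i$ on block $i$. Every block contributes the same positive amount to $\sum1/M_k$, so the series diverges. Every index $k$ in block $i+1$ satisfies $k\ge n_i$, so $M_k=O(k^2)$.

The iterates are bounded and lie in the closed set $\|y\|\ge1$, on which $\nabla c\ne0$. Lemma 1 therefore gives A3. Every KKT point has $u=3$, so none is an accumulation point. □
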